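# Implicit Supervision Without an Easy Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing an easy task into the training data can make a hard task learnable: the Sum of a hidden subset of bits teaches a network its Parity. We ask whether one of the tasks has to be easy, and show that it does not. We construct two tasks, each indistinguishable from randomly labeled noise for every efficient algorithm, whose mixture is learned in polynomial time by SGD on a network with one hidden layer. Both tasks can be noisy Parity on the same hidden subset, assuming sparse LPN. Both can instead be a noiseless binary digit of the same Sum, assuming LWE. With many labels per example, the effect occurs on uniform inputs and at any prescribed threshold. For fixed $2\le K\le M$ we give $M$ tasks such that any $K-1$ jointly look like noise, while any $K$ allow exact recovery of all $M$. We also prove that the effect cannot occur for statistical query learners, or when the hardness of the tasks comes only from a random oracle.

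## 1 Introduction

The other tasks in a training set can do the work of step-by-step supervision. The paper *Implicit Intermediate Supervision for Learning Complex Functions* (Anonymous, n.d.; henceforth IIS) proves this for Parity. If some examples are labeled by the Sum of the hidden subset, the first gradient step finds the subset, and the output layer then fits the Parity.

This mechanism needs a foothold. The Sum is learnable alone, and what the network learns from it carries over. One might expect every useful mixture to work this way, since the learner has to start somewhere. We therefore ask:

> Suppose nothing can be learned efficiently from any one task, even from an arbitrary polynomial number of examples. Can a mixture of the tasks still be learnable?

The word "nothing" matters. One can always split a secret key into two shares and write one share into the inputs of each task. But then each task has a learnable part, namely its share. We require each task, inputs and labels together, to be indistinguishable from a fixed public distribution with random labels. Examples from different tasks are drawn independently, so the learner has no paired data.

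We show that the answer is yes, and that the network and two-phase training of IIS already suffice. The reason is different from the one in IIS, because our mixture has a negligible population gradient. However, the first *mini-batch* gradient is a signed sum of training inputs. We arrange that the inputs of each task are good weight vectors for the other task. By analogy with zero-capacity quantum channels that work in combination (Smith & Yard, 2008), we call this effect *superactivation*.

### 1.1 Contributions

1. We give two tasks with a common Parity-type target whose mixture is learned by SGD (Theorem 1), although each alone is pseudorandom (Theorem 3).
2. We give multi-label tasks on uniform inputs that pass from pseudorandom to exactly learnable at any prescribed constant number of tasks (Theorem 4).
3. We show that superactivation is impossible for statistical query learners (Proposition 5) and in the random oracle model (Theorem 6).

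The learning guarantees and the impossibility results are unconditional. Cryptographic assumptions are used only to prove pseudorandomness.

### 1.2 Related Work

**Learning from Easy to Hard.** Parities and function compositions become learnable with explicit intermediate labels (Wies et al., 2023), or with curricula and mixtures that include easier examples (Abbe et al., 2023; Wang et al., 2025; Tsilivis et al., 2026; IIS). In these results some part of the data is learnable by itself. The closest separation we know against all efficient learners is due to Karchmer (2024), who shows under low-noise LPN that two modalities can be superpolynomially more useful than one. There both modalities describe the *same* example. To our knowledge, no earlier learning result covers unpaired tasks that are each pseudorandom.

**SGD and Statistical Queries.** SGD can exceed the power of statistical queries (Abbe & Sandon, 2020; Abbe et al., 2021; see also Barzilai & Shamir, 2026). So can queries to several examples at once (Feldman & Ghazi, 2017). Our learner uses a statistic of two examples, one from each task.

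**Cryptography.** Counterexamples to circular security show that separately secure objects with related keys can be jointly insecure (Acar et al., 2010; Goyal et al., 2017; Wichs & Zirdelis, 2017). We obtain such behavior from Sum and Parity tasks, with network training as the attack. Our basic cancellation is the one behind the cryptosystems of Alekhnovich (2003) and Regev (2009), except that our matrix is secret and our short vectors are public. Albrecht et al. (2009) exploit related structure to attack noisy key predistribution. We also use binary-input LWE (Boneh et al., 2013), polynomial secret sharing (Shamir, 1979), and the heavy-query method (Impagliazzo & Rudich, 1989; Barak & Mahmoody, 2009). Garg et al. (2025) prove a random oracle barrier of a similar kind for pseudorandom codes.

## 2 Theory

We first define the two tasks and the training procedure, and then state the results. All proofs are in Appendix A.

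Throughout, $N$ is a sufficiently large size parameter, and distinguishers are polynomial-size circuits unless stated otherwise. A *task* is a distribution over labeled examples that depends on a random key $\kappa$. It is **pseudorandom** if, for every polynomial sample size, no distinguisher tells its examples from those of a *null distribution* with non-negligible advantage. The null distribution must not depend on $\kappa$, and its label must be uniform and independent of its input. In particular, no efficient learner predicts the labels of a pseudorandom task non-negligibly better than chance.

### 2.1 Data Distributions

For $x\in\{\pm1\}^n$ and $w^*\in\{0,1\}^n$, let $\mathrm{Sum}_{w^*}(x)$ count the coordinates with $w_j^*=1$ and $x_j=-1$. For a power of two $q$, define

$$
\pi_q(t)=\begin{cases}+1 & \text{if } (t\bmod q)<q/2,\\ -1&\text{otherwise,}\end{cases}
\qquad f_{w^*}(x)=\pi_q\big(\mathrm{Sum}_{w^*}(x)\big).
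$$

Thus $f_{w^*}$ is one binary digit of the Sum, and for $q=2$ it is the Parity. The construction has two versions.

| | Parity version | Digit version |
|---|---|---|
| modulus $q$ | $2$ | the power of two in $[N^3,2N^3)$ |
| distribution $\rho$ on $\{0,1\}^N$ | uniform on vectors of weight $\omega=\lceil\log^2N\rceil$ | uniform |
| integer noise $\chi$ | Bernoulli$(N^{-1/2})$ | $\Pr[e]\propto \exp(-\pi e^2/N)$ on $[-N,N]$ |
| label code $\mu(y)$ | $(1-y)/2$ | $3Ny$ |

The key is $\kappa=(S,s_1,s_2)$, with $S\in\mathbb Z_q^{N\times N}$ and $s_1,s_2\in\mathbb Z_q^N$ independent and uniform. To generate an example of Task #$i$, independently draw a uniform label $y\in\{\pm1\}$, $r\sim\rho$, $e_0\sim\chi$ and $e\sim\chi^N$. Put

$$m=\mu(y)+e_0,\qquad c=\langle s_i,r\rangle+m .$$

Next form a vector $z$ of length $2N+1$, with entries reduced modulo $q$ to $\{0,\dots,q-1\}$. The input $x$ has one $2q\times2q$ block of signs for each entry of $z$, so $n=4q^2(2N+1)$.

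**Row Distribution (Task #1).**

- Set $z=(r,\ c,\ Sr+e-m s_2)$.
- In block $j$, the first $z_j$ rows are $-1$ and all other entries are $+1$.

**Column Distribution (Task #2).**

- Set $z=(-S^\top r+e-c s_1,\ c,\ r)$.
- In block $j$, the first $z_j$ columns are $-1$ and all other entries are $+1$.

The tasks share one target. Lemma 7 gives a subset $w^*$, determined by $\kappa$, such that $y=f_{w^*}(x)$ on both tasks. This is exact in the Digit version. In the Parity version it holds up to independent label flips of rate $N^{-1/2}$.

The mixture $\mathcal D_\kappa$ draws from Task #1 with probability $p$ and from Task #2 otherwise.

### 2.2 Network Architecture and Training

We use the network of IIS, with ReLU activation $\sigma$ and width $k$:

$$g_\theta(x)=u^\top Wx+v^\top\sigma(Wx+b).$$

The loss is $L(\theta)=\frac12\mathbb E_{\mathcal D_\kappa}(g_\theta(x)-y)^2$. Each SGD step averages the gradient over a fresh batch of $B$ examples.

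Let $R=Bn/4$ and $k=2R+1$. Initially $W=0$, $v=0$ and $u=(1,\dots,1)$, and the biases are the integers $1-R,\dots,R+1$. The first step updates $W$, with step size $B/4$. All later steps update $(u,v)$, with step size $1/(4k^3)$. The output is the average $\bar\theta$ of the iterates $\theta^{(1)},\dots,\theta^{(T)}$. This is the scheme analyzed in IIS, with a different bias grid and different step sizes.

### 2.3 Results

Our first result is that the mixture is learnable.

**Theorem 1.** *Let $2\le B\le N^{1/4}$, $\epsilon>0$ and $T\ge68k^4/\epsilon$, and put $\gamma=1-p^B-(1-p)^B$. For every key there is an event $\mathcal E$, depending only on the first batch, such that:*

- *in the Digit version, $\Pr[\mathcal E]=\gamma$ and $\mathbb E[L(\bar\theta)\mid\mathcal E]\le\epsilon$;*
- *in the Parity version, $\Pr[\mathcal E]=\gamma/4$ and $\mathbb E[L(\bar\theta)\mid\mathcal E]\le\epsilon+O(N^{-1/4}\log^2N)$.*

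In the Digit version, $\mathcal E$ says only that the first batch contains an example of each task. In both versions, restarts with a validation set raise the success probability.

The proof rests on the following identity.

**Lemma 2.** *Let $x,x'$ be two inputs, generated with variables $(m,r,e)$ and $(m',r',e')$. Then $\langle x,x'\rangle/4$ is an integer, and modulo $q$,*

$$
\frac{\langle x,x'\rangle}{4}\equiv
\begin{cases}
0&\text{if they come from the same task,}\\
mm'+\langle r,e'\rangle+\langle r',e\rangle&\text{if they come from different tasks.}
\end{cases}
$$

After one step, every neuron has weight vector $\frac14\sum_i y_ix_i$. Modulo $q$, a test input interacts only with the batch examples from the *other* task. Each of these contributes a multiple of the encoded test label $m$, plus noise that is small or rare. It remains for the output layer to fit a periodic function of one variable.

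To show that neither task is of use alone, we rely on standard assumptions. Each says that, for a uniform secret $s$, polynomially many pairs $(a,\langle s,a\rangle+e \bmod q)$ are indistinguishable from pairs whose second entry is uniform.

- **Sparse LPN** (Alekhnovich, 2003; see Dao et al., 2023, for this regime). Here $q=2$, $a\in\{0,1\}^N$ is uniform of weight $\lceil\log^2N\rceil$, and $e\sim\mathrm{Bernoulli}(N^{-1/2})$.
- **LWE with polynomial modulus** (Regev, 2009). Here $q=q(N)\ge N$ is any polynomially bounded modulus, $a\in\mathbb Z_q^{\lfloor\sqrt N\rfloor}$ is uniform, and $\Pr[e]\propto\exp(-\pi e^2/N)$ on $\mathbb Z$.

**Theorem 3.** *Task #1 and Task #2 are each pseudorandom, assuming sparse LPN in the Parity version and LWE in the Digit version.*

The hardness of Parity used in IIS applies to restricted learners, since noiseless Parity can be solved by Gaussian elimination. Theorem 3 applies to every efficient learner, and to both tasks.

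## 3 Extensions and Limits

### 3.1 Multi-Label Tasks on Uniform Inputs

The input distributions of Section 2 depend on the key. With many labels per example, this is unnecessary. The simplest case consists of the two tasks

$$r\mapsto Sr+e\pmod q\qquad\text{and}\qquad r\mapsto S^\top r+e\pmod q$$

on uniform $r\in\{0,1\}^N$. Each is pseudorandom, but examples of either one can be used to remove the noise from the other.

In general, fix constants $2\le K\le M$ and a prime $q\in[N^{K+1},2N^{K+1}]$. The key consists of independent uniform tensors $U_0,\dots,U_{K-2}$ over $\mathbb Z_q$, each with $M$ modes of size $N$. For $i=1,\dots,M$, set

$$S_i=\sum_{j=0}^{K-2} i^{\,j}\,U_j .$$

Task #$i$ has a uniform input $r\in\{0,1\}^N$. Its labels are the $N^{M-1}$ entries of $S_i$ contracted with $r$ along mode $i$, each with independent additive noise from the $\chi$ of the Digit version. Every label is therefore a noisy weighted Sum of the input bits, modulo $q$. As in IIS, each example identifies its task.

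**Theorem 4.**

*(a) Assuming LWE, any $K-1$ of these tasks are jointly indistinguishable from tasks with uniform inputs and independent uniform labels.*

*(b) Given a mixture in which some $K$ tasks each have weight at least $p$, an algorithm running in time $\mathrm{poly}(N)/p$ recovers $S_1,\dots,S_M$ exactly. It succeeds with probability $1-2^{-\Omega(N)}$ for every key.*

### 3.2 When an Easy Task Is Necessary

A statistical query (SQ) learner sees its data only through approximate expectations of functions with values in $[-1,1]$ (Kearns, 1998). We call it efficient if it runs in polynomial time, has inverse-polynomial tolerance, and its queries and hypothesis are polynomial-size circuits.

**Proposition 5.** *Consider a mixture of two pseudorandom tasks with binary labels. For every efficient SQ learner there are valid query answers under which its accuracy is $\frac12+o(1)$, except with negligible probability.*

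So an argument that only needs an approximate population gradient, like the one in IIS, cannot prove Theorem 1.

One might also hope to obtain Theorems 1 and 3 from an arbitrary pseudorandom function, without noisy linear structure. The standard way to test this is the random oracle model. There, examples are generated from a key of polynomial length, using polynomially many queries to a uniformly random Boolean function $O$ that is independent of the key. Call a task *query-pseudorandom* if it is indistinguishable from a fixed null distribution for algorithms with unlimited computation, polynomially many examples, and polynomially many queries to $O$.

**Theorem 6.** *In the random oracle model, every mixture of two query-pseudorandom tasks with a common key is query-pseudorandom.*

This rules out fully black-box constructions of superactivation from one-way functions or hash functions. For hardness of that generic kind, a learnable mixture must contain a task with detectable structure.

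## 4 Discussion

An easy task is one route to implicit supervision, but it is not the only one. This bears on data selection. By Theorem 4, no efficient test that examines at most $K-1$ sources at a time can in general tell worthless data from data that becomes fully learnable when $K$ sources are combined.

Our tasks are designed for the purpose and our polynomial bounds are large. We make no claim that the effect occurs in natural corpora. One case also remains open. Section 2 has one-bit labels and key-dependent inputs, while Section 3.1 has uniform inputs and long labels. We do not know whether superactivation is possible with uniform inputs and one-bit labels together.

## References

E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

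E. Abbe, C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

T. Acar, M. Belenkiy, M. Bellare, D. Cash. Cryptographic agility and its relation to circular encryption. *EUROCRYPT*, 2010.

M. Albrecht, C. Gentry, S. Halevi, J. Katz. Attacking cryptographic schemes based on "perturbation polynomials". *CCS*, 2009.

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

Anonymous. Implicit intermediate supervision for learning complex functions. Manuscript, n.d.

B. Barak, M. Mahmoody. Merkle puzzles are optimal. *CRYPTO*, 2009.

D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

D. Boneh, K. Lewi, H. Montgomery, A. Raghunathan. Key homomorphic PRFs and their applications. *CRYPTO*, 2013.

Q. Dao, Y. Ishai, A. Jain, H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. *CRYPTO*, 2023.

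V. Feldman, B. Ghazi. On the power of learning from k-wise queries. *ITCS*, 2017.

S. Garg, S. Gunn, M. Wang. Black-box crypto is useless for pseudorandom codes. *TCC*, 2025.

R. Goyal, V. Koppula, B. Waters. Lockable obfuscation. *FOCS*, 2017.

R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. *STOC*, 1989.

A. Karchmer. On stronger computational separations between multimodal and unimodal machine learning. *ICML*, 2024.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 45(6), 1998.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 56(6), 2009.

A. Shamir. How to share a secret. *CACM*, 22(11), 1979.

G. Smith, J. Yard. Quantum communication with zero-capacity channels. *Science*, 321, 2008.

N. Tsilivis, N. Joshi, M. Medvedev, J. Kempe, N. Srebro. Learning through internalization. arXiv:2606.20937, 2026.

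Z. Wang, E. Nichani, A. Bietti, A. Damian, D. Hsu, J. D. Lee, D. Wu. Learning compositional functions with transformers from easy-to-hard data. *COLT*, 2025.

D. Wichs, G. Zirdelis. Obfuscating compute-and-compare programs under LWE. *FOCS*, 2017.

N. Wies, Y. Levine, A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.

## A Proofs

### A.1 Learning the Mixture

**Lemma 7.** *For every key there is $w^*\in\{0,1\}^n$ such that $\mathrm{Sum}_{w^*}(x)\equiv m\pmod q$ for every example of either task. Hence $f_{w^*}(x)=y$ in the Digit version. In the Parity version, $y=(-1)^{e_0}f_{w^*}(x)$, with $e_0$ independent of $x$.*

*Proof.* Let $\alpha=(-s_1,1,0)$ and $\beta=(0,1,-s_2)$, reduced to $\{0,\dots,q-1\}^{2N+1}$. Then $\langle\alpha,z\rangle\equiv m$ in Task #1 and $\langle\beta,z\rangle\equiv m$ in Task #2.

Divide block $j$ into four $q\times q$ quadrants. Let $w^*$ select the first $\alpha_j$ columns of each diagonal quadrant and the first $\beta_j$ rows of each off-diagonal quadrant. Every row of the block then has $\alpha_j$ or $\alpha_j+q$ selected entries, and every column has $\beta_j$ or $\beta_j+q$. So the Sum is congruent to $\langle\alpha,z\rangle$ in Task #1 and to $\langle\beta,z\rangle$ in Task #2.

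In the Digit version, $ym\in[2N,4N]\subset(0,q/2)$, so $\pi_q(m)=y$. In the Parity version, $\pi_2(m)=(-1)^{e_0}y$. Since $y$ is uniform, $m\bmod2$ is independent of $e_0$. The input depends on $(y,e_0)$ only through $m\bmod 2$, so it is independent of $e_0$ as well. ∎

*Proof of Lemma 2.* Write $x=\mathbf 1-2X$ and $x'=\mathbf 1-2X'$ with $X,X'\in\{0,1\}^n$. The vector $X$ has $2q\sum_jz_j$ ones, so

$$\frac{\langle x,x'\rangle}{4}=q^2(2N+1)-q\sum_j(z_j+z_j')+\langle X,X'\rangle\equiv\langle X,X'\rangle \pmod q.$$

If both inputs come from the same task, then $\langle X,X'\rangle=2q\sum_j\min(z_j,z_j')\equiv0$.

Otherwise, say $x$ comes from Task #1 and $x'$ from Task #2. Since $z_j$ rows and $z'_j$ columns meet in $z_jz'_j$ entries, $\langle X,X'\rangle=\langle z,z'\rangle$. Modulo $q$,

$$
\begin{aligned}
\langle z,z'\rangle
&\equiv\langle r,-S^\top r'+e'-c's_1\rangle+cc'+\langle Sr+e-ms_2,r'\rangle\\
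&=\langle r,e'\rangle+\langle r',e\rangle+c'\big(c-\langle s_1,r\rangle\big)-m\langle s_2,r'\rangle\\
&=\langle r,e'\rangle+\langle r',e\rangle+m\big(c'-\langle s_2,r'\rangle\big).
\end{aligned}
$$

The last parenthesis equals $m'$. ∎

**Lemma 8.** *Fix the first batch $(x_i,y_i)_{i\le B}$ and let $t(x)=\frac14\sum_iy_i\langle x_i,x\rangle$. In expectation over the remaining batches,*

$$\mathbb E\,L(\bar\theta)\le4\Pr_{\mathcal D_\kappa}[\pi_q(t(x))\ne y]+\frac{68k^4}{T}.$$

*Proof.* At initialization $g_\theta=0$, $v=0$ and $u=\mathbf 1$, so the gradient in each row of $W$ is $-\frac1B\sum_iy_ix_i$. After the first step, every coordinate of $Wx$ therefore equals $t(x)$. By Lemma 2 this is an integer, and it lies in $[-R,R]$.

Let $h(j)=\pi_q(j)$ for $j\ge-R$ and $h(j)=0$ for $j<-R$. Give the neuron with bias $1-j$ the output weight $v^*_j=h(j)-2h(j-1)+h(j-2)$. Summing these second differences twice gives

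$$\sum_{j=-R}^{R}v_j^*\,\sigma(t-j+1)=\pi_q(t)\qquad\text{for all integers } t\in[-R,R].$$

Let $\theta^*$ have the trained first layer and output weights $(u,v)=(0,v^*)$. Then $L(\theta^*)=2\Pr[\pi_q(t(x))\neq y]$. Since $|v_j^*|\le4$, we also have $\|\theta^*-\theta^{(1)}\|^2\le17k$.

The remaining steps perform least squares on $2k$ fixed features, each of magnitude at most $k$. The batch loss $\ell_s$ used at $\theta^{(s)}$ is thus convex in $(u,v)$ and satisfies $\|\nabla\ell_s\|^2\le4k^3\ell_s$. With $\eta=1/(4k^3)$,

$$\|\theta^{(s+1)}-\theta^*\|^2\le\|\theta^{(s)}-\theta^*\|^2-2\eta\big(\ell_s(\theta^{(s)})-\ell_s(\theta^*)\big)+\eta\,\ell_s(\theta^{(s)}).$$

Summing over $s\le T$ gives $\sum_s\ell_s(\theta^{(s)})\le2\sum_s\ell_s(\theta^*)+68k^4$. Take expectations, divide by $T$, and apply Jensen's inequality. ∎

*Proof of Theorem 1.* By Lemma 8, it suffices to bound the error of $\pi_q(t(x))$. For a fresh example $(x,y)$, let $J$ index the examples in the first batch that come from the other task. By Lemma 2,

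$$t(x)\equiv\sum_{i\in J}y_i(mm_i+\xi_i)\pmod q,\qquad \xi_i=\langle r,e_i\rangle+\langle r_i,e\rangle. \tag{1}$$

**Digit version.** Let $\mathcal E$ be the event that both tasks occur in the first batch. It has probability $\gamma$ and ensures $J\neq\emptyset$. We have $ym,\,y_im_i\in[2N,4N]$ and $|\xi_i|\le2N^2$. Therefore

$$y\,y_i(mm_i+\xi_i)\in[2N^2,18N^2].$$

So $t(x)\equiv yA$ for an integer $A$ with $0<A\le18BN^2<q/2$. Hence $\pi_q(t(x))=y$ on every example.

**Parity version.** Let $n_a$ count the examples of Task #$a$ in the first batch whose $m_i$ is odd. Let $\mathcal E$ be the event that $n_1$ and $n_2$ are both odd. Each $m_i\bmod2$ is uniform, so

$$\mathbb E(-1)^{n_1}=(1-p)^B,\qquad \mathbb E(-1)^{n_2}=p^B,\qquad \mathbb E(-1)^{n_1+n_2}=0.$$

It follows that $\Pr[\mathcal E]=\gamma/4$. On $\mathcal E$, equation (1) becomes $t(x)\equiv m+\sum_{i\in J}\xi_i\pmod2$.

The event $\mathcal E$ is independent of all the vectors $r_i,e_i,r,e$. Each $\xi_i$ is a sum of $2\omega$ noise bits, so it is nonzero with probability at most $2\omega N^{-1/2}$. Also $\pi_2(m)=y$ unless $e_0=1$. Conditionally on $\mathcal E$, the expected error is therefore at most $(2B\omega+1)N^{-1/2}=O(N^{-1/4}\log^2N)$. ∎

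### A.2 Pseudorandomness

**Lemma 9.** *Take $(q,\rho,\chi)$ from either version of Section 2.1 or from Section 3.1, and make the corresponding assumption. Let $A$ be a uniform matrix over $\mathbb Z_q$ with $N$ columns and polynomially many rows. Then polynomially many pairs $(r,Ar+e)$, with $r\sim\rho$ and independent noise entries from $\chi$, are indistinguishable from pairs $(r,\text{uniform})$.*

*Proof.* It suffices to treat one row. Indeed, we can replace the rows by uniform outputs one at a time, simulating the other rows from $r$ with secrets of our own.

For one row, the Parity case is the sparse LPN assumption. For LWE, let $d=\lfloor\sqrt N\rfloor$. Let $Gr\in\mathbb Z_q^d$ be obtained by reading the first $d^2$ bits of $r$ as $d$ binary integers of $d$ bits each. This map is linear, and for uniform $r$ its output is within total variation distance $dq2^{-d}$ of uniform.

Choose one uniform $s'\in\mathbb Z_q^N$. Given an LWE challenge pair $(a,b)$, sample $r$ uniformly subject to $Gr=a$, and output $(r,b+\langle s',r\rangle)$. Then $r$ is negligibly far from uniform. If $b=\langle s,a\rangle+e$, the second entry is $\langle G^\top s+s',r\rangle+e$, and this secret is uniform. If $b$ is uniform, so is the second entry. Finally, truncating the noise to $[-N,N]$ changes each sample by $2^{-\Omega(N)}$ in total variation. ∎

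*Proof of Theorem 3.* The null distribution of Task #$i$ draws $r\sim\rho$, makes the other entries of $z$ and the label independent and uniform, and encodes $z$ as Task #$i$ does.

For Task #1, first replace $Sr+e$ by a uniform vector in every example. This is undetectable by Lemma 9, since the reduction can generate $s_1,s_2,y,e_0$ itself. The last $N$ entries of $z$ are now uniform and independent of everything else. Next replace $\langle s_1,r\rangle+e_0$ by a uniform value, again by Lemma 9. Now $c$ is uniform and independent of $(r,y)$, and we have reached the null distribution.

For Task #2, apply the same two steps to the uniform matrix $-S^\top$ and then to $s_2$. ∎

### A.3 Uniform Inputs

*Proof of Theorem 4.* (a) A Vandermonde matrix on $K-1$ distinct points of $\{1,\dots,M\}$ is invertible modulo the prime $q>M$. So any $K-1$ of the tensors $S_i$ are independent and uniform. Apply Lemma 9 to these tasks one at a time.

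(b) Let $Q$ be the set of $K$ available tasks. For $i\in Q$, put

$$\lambda_i=\frac{\prod_{a<b,\ a,b\in Q}(b-a)}{\prod_{j\in Q\setminus\{i\}}(i-j)}.$$

These are nonzero integers of magnitude at most $M^{K^2}$. The divided difference on $K$ points vanishes on polynomials of degree at most $K-2$, so $\sum_{i\in Q}\lambda_iS_i=0$.

**Claim 1:** One example from each task in $Q$ reveals, over the integers, a linear combination of their noise entries.

Write the examples as $(r_i,c_i)$, with noise tensors $e_i$. Contract $c_i$ with $r_j$ along mode $j$ for every $j\in Q\setminus\{i\}$, and call the result $C_i$. Let $E_i$ be the same contraction of $e_i$, computed over $\mathbb Z$. Both are indexed by the modes outside $Q$.

Modulo $q$, the difference $C_i-E_i$ is $S_i$ contracted with all of $(r_j)_{j\in Q}$. This is the same linear operation for every $i$. Hence

$$\sum_{i\in Q}\lambda_iC_i\equiv D\pmod q,\qquad\text{where } D=\sum_{i\in Q}\lambda_iE_i .$$

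Each entry of $D$ has magnitude at most $KM^{K^2}N^K<q/2$. So $D$ can be read off from its residue.

**Claim 2:** The noise of any given example can be recovered in polynomial time, with failure probability $2^{-\Omega(N)}$.

Fix an example $(r_i,c_i)$, and draw fresh examples of the other tasks in $Q$. For a multi-index $a=(a_j)_{j\in Q\setminus\{i\}}$, let

$$\psi_a=\prod_{j\in Q\setminus\{i\}}(4r_{j,a_j}-2).$$

For uniform bits, $\mathbb E[(4r_{j,\ell}-2)\,r_{j,\ell'}]=\mathbf 1[\ell=\ell']$. Thus $\mathbb E[\psi_aE_i]$ is the slice $e_i[a]$. For $j\ne i$, the noise $e_j$ has mean zero and is independent of all inputs, so $\mathbb E[\psi_aE_j]=0$. Therefore

$$\mathbb E[\psi_aD]=\lambda_i\,e_i[a].$$

The entries of $\psi_aD$ have magnitude at most $2^Kq$. Average over $4^Kq^2N$ fresh tuples, divide by $\lambda_i$, and round to the nearest integer. By Hoeffding's inequality and a union bound over the polynomially many entries, this gives $e_i$ except with probability $2^{-\Omega(N)}$.

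To finish, use Claim 2 to denoise $4N$ examples of each task in $Q$. A uniform vector in $\{0,1\}^N$ lies in a given proper subspace of $\mathbb Z_q^N$ with probability at most $1/2$. So these $4N$ inputs span $\mathbb Z_q^N$ except with probability $2^{-\Omega(N)}$. Gaussian elimination gives $S_i$ for $i\in Q$, and interpolation gives all $M$ tensors. By a Chernoff bound, $\mathrm{poly}(N)/p$ draws from the mixture supply all the examples needed. ∎

### A.4 Impossibility Results

*Proof of Proposition 5.* Let $\tau$ be the tolerance, which we may assume is $o(1)$. Fix the learner's coins. Answer each query by its expectation under the mixture of the two null distributions, rounded to within $\tau/2$. This determines a list of queries and a hypothesis $h$, none of which depends on the key. Add $y\,h(x)$ to the list.

Suppose that, with non-negligible probability over the key, some listed query has expectation on one of the tasks more than $\tau/2$ from its null value. Comparing empirical means with the null values would then distinguish that task from its null distribution. So this event has negligible probability. Outside it, linearity of expectation shows that all our answers are valid for the true mixture, and that $|\mathbb E[y\,h(x)]|\le\tau/2$. ∎

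*Proof of Theorem 6.* Examples of a mixture can be assembled from separate samples. So consider a distinguisher that receives a polynomial-size batch $a_i$ from each task $i\in\{1,2\}$. We may assume it is deterministic and never repeats a query. Let $A_i$ be the algorithm generating $a_i$, and let $\mathcal N_i$ be the null law of this batch. Let $t=\mathrm{poly}(N)$ bound the number of queries made by each of $A_1$, $A_2$ and the distinguisher.

Write $P_{11},P_{10},P_{01},P_{00}$ for the four experiments in which each batch is real (1) or null (0). The *transcript* $\tau$ consists of both batches, followed by the oracle answers that the distinguisher receives. Fix an inverse polynomial $\delta\le1$ and put $\varepsilon=\delta/t$.

**Step 1: condition on the heavy queries.** Build a partial table $h$ of $O$, starting from the empty table. While some point outside $h$ is queried by a fresh run of $A_1$ with probability greater than $\varepsilon$, conditionally on $(\kappa,h)$, add the first such point and its value.

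Consider one run of $A_1$ on $O$ with independent coins. Each added point is among its at most $t$ queries with conditional probability greater than $\varepsilon$. So the expected number of additions is at most $t/\varepsilon$. We halt after $\lceil t/(\varepsilon\delta)\rceil$ additions, which is premature with probability at most $\delta$.

Let $Z=(\kappa,h)$. It is a function of $(\kappa,O)$ and is described by $\Lambda=\mathrm{poly}(N)$ bits. Given $Z$, the oracle is uniform outside $h$.

**Step 2: revealing $Z$ afterwards does not expose a single task.** Let $\alpha$ be the larger of the total variation distances of the law of $(Z,\tau)$ under $P_{10}$ and under $P_{01}$ from its law under $P_{00}$. We claim that $\alpha$ is negligible.

Otherwise, say for $P_{10}$, a test $\phi(Z,\tau)\in\{0,1\}$ has advantage $\alpha\geq1/\mathrm{poly}(N)$ for infinitely many $N$. We use it to attack Task #1 alone. Take $H$ challenge batches and pair each with a fresh null batch of Task #2. Run the distinguisher to get transcripts $\tau_1,\dots,\tau_H$. Also generate $\tau'_1,\dots,\tau_H'$ from null batches only. Accept if

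$$\max_{\zeta\in\{0,1\}^\Lambda}\ \frac1H\sum_{j=1}^H\big(\phi(\zeta,\tau_j)-\phi(\zeta,\tau'_j)\big)\ge\frac\alpha4 .$$

The maximization needs no oracle queries.

If the challenge is null, then given $O$ the summands for each $\zeta$ are independent with mean zero. The attack accepts with probability at most $2^\Lambda e^{-H\alpha^2/32}$, which is at most $\alpha/8$ for a polynomial $H$.

If the challenge is real, then with probability at least $\alpha/2$ over $(\kappa,O)$, the summands for $\zeta=Z$ have conditional mean at least $\alpha/2$. By Hoeffding's inequality, the attack accepts with overall probability at least $\alpha/4$. This contradicts query-pseudorandomness and proves the claim.

**Step 3: the likelihood ratios multiply.** Fix $Z$. Describe a run of $A_i$ by its output $a_i$ and its table $F_i$ of queries and answers outside $h$. Let $\nu_i(a_i,F_i)$ be the probability of this run.

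Under $P_{11}$, a pair of runs whose tables have disjoint domains has probability exactly $\nu_1(a_1,F_1)\,\nu_2(a_2,F_2)$, because the runs constrain different oracle bits. If Step 1 did not halt prematurely, these pairs have total mass at least $1-t\varepsilon$. So the event $\mathcal G$ that the domains are disjoint satisfies $P_{11}(\mathcal G)\ge1-2\delta$.

For a partial transcript $\tau$ with batches $(a_1,a_2)$, define

$$R_i(\tau)=\frac1{\mathcal N_i(a_i)}\sum_{F}\nu_i(a_i,F)\prod_{\substack{u\in\mathrm{dom}F\\ u\text{ queried in }\tau}}2\cdot\mathbf 1\big[F(u)\text{ is the answer to $u$ in }\tau\big],$$

with $R_i=\infty$ if $\mathcal N_i(a_i)=0$. Given the runs, all other oracle bits outside $h$ are uniform. Hence $R_1$ and $R_2$ are the likelihood ratios of $P_{10}$ and $P_{01}$ with respect to $P_{00}$, given $Z$. When both are finite, summing over disjoint pairs of runs gives

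$$P_{11}(\tau,\mathcal G\mid Z)\le R_1(\tau)\,R_2(\tau)\,P_{00}(\tau\mid Z).\tag{2}$$

**Step 4: a stopping argument.** Reveal the two batches, and then the oracle answers one at a time. Under $P_{00}$ each $R_i$ is a martingale, and each answer at most doubles it. Its final value satisfies $\mathbb E_{00}|R_i-1|\le2\alpha$. By Doob's inequality, the $P_{00}$-probability that $|R_i-1|$ ever exceeds $\delta$ is at most $2\alpha/\delta$.

Stop at the first time this happens for either $i$. Under $P_{11}$ there are three cases.

- *We stop before any query.* At this time $R_i$ depends only on $(Z,a_i)$, whose law is within $\alpha$ of its law under $P_{00}$. This case has probability at most $2(2\alpha/\delta+\alpha)\le6\alpha/\delta$.
- *We stop later.* At that time $R_1,R_2\le2(1+\delta)\le4$. By (2), this case together with $\mathcal G$ has probability at most $16\cdot4\alpha/\delta$.
- *We never stop.* Then $R_1R_2\le(1+\delta)^2\le1+3\delta$ in (2).

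Adding the probability that $\mathcal G$ fails, we get, for every set $E$ of transcripts,

$$P_{11}(E)\le P_{00}(E)+5\delta+70\alpha/\delta .$$

Here $\alpha$ is negligible for each inverse polynomial $\delta$. Since $\delta$ was arbitrary, the distinguisher's advantage is negligible. ∎
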